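# FLASH with Recall: Recurrent Concept Drift Adaptation in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FLASH (Panchal et al., 2023) is a federated optimizer built for concept drift, but its $O(1/\sqrt R)$ convergence theorem concerns a fixed objective. General bounds for drifting non-convex objectives degrade to $\sqrt{N/R}$ after $N$ sudden drifts in $R$ rounds, even when only two concepts alternate. We equip FLASH with a server-side memory that avoids this loss. When the objective switches among a fixed number of unknown concepts, the average squared gradient norm of the served model is $\tilde O(1/\sqrt R+N/R)$. The exact rate $O(1/\sqrt R)$, with linear speedup, survives $R^{1/2-c}$ drifts for any fixed $c>0$. The server is told neither when a drift occurs nor which concept is active. We assume no convexity, no separation between concepts, and no minimum time between drifts. For incremental drift of total length $P$ between two concepts, the rate is $\tilde O(R^{-2/5}+(P/R)^{2/3})$. The terms $N/R$ and $(P/R)^{2/3}$ are optimal up to logarithmic factors.

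## 1. Introduction

In Federated Learning (FL), a server trains a model over $R$ rounds by averaging updates that clients compute on their own data. Adaptive optimizers such as FEDYOGI (Reddi et al., 2021) rescale this average by an estimate of its second moment. FLASH adds a term designed to enlarge the step when the clients' data change, an event known as *concept drift*. Its main theorem (Panchal et al., 2023, Theorem 4.2) asserts that $\min_r\mathbb E\|\nabla f(w^{(r)})\|^2=O(1/\sqrt R)$.

**Problem.** That theorem concerns one objective $f$. Under sudden, incremental or recurrent drift, round $r$ has its own objective $f_r$. We therefore study

$$\mathrm{Err}=\frac1R\sum_{r=1}^R\mathbb E\|\nabla f_r(w^{(r)})\|^2,$$

where $w^{(r)}$ is the model served in round $r$, chosen before that round's data are seen. Without drift, Err bounds the minimum above.

The best general bound we know is of order $\sqrt{(1+V)/R}$, where $V=\sum_{r<R}\sup_w|f_{r+1}(w)-f_r(w)|$ (Guan et al., 2024). It charges as much for a returning concept as for a new one. If two concepts alternate every $\sqrt R$ rounds, it gives $R^{-1/4}$.

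Keeping one model per concept is the obvious remedy, but the server sees no concept labels. A visit of $\sqrt R$ rounds is too short to finish training, so training must be resumed across many visits. Moreover, two concepts can agree on all models examined so far and disagree further on. Each can then undo the other's progress.

**Proposed Approach.** Our method, FLASH-R, lets stalled training reveal how concepts differ. It runs FLASH in short sessions and records the pairs of models between which the loss fell steeply. No single objective can fall steeply along an arbitrarily long chain of such pairs. A long chain therefore contains a pair on which two sessions disagree. Random audits find this pair, and it becomes a test that routes later sessions to separate chains. A determinant argument shows that few tests are needed along any route, even when sessions straddle drifts.

Our contributions are the following.

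- We prove the rate $1/\sqrt R$ for FLASH itself, with momentum, its dynamic decay rate and linear speedup. We also show that the originally stated learning rates must be changed.
- We extend this rate to recurrent drift, improving $\sqrt{N/R}$ to $\tilde O(1/\sqrt R+N/R)$. The same theorem covers incremental drift.
- We prove lower bounds that match the drift terms up to logarithmic factors.

## 2. Related Work

**Adaptive Optimization under Heterogeneity.** Reddi et al. (2021) analyze server-side adaptive methods. Yan et al. (2025) and Wang et al. (2026) obtain linear speedup without problem-dependent tuning. These results concern a fixed objective, for which $1/\sqrt R$ is optimal under bounded gradient variance (Arjevani et al., 2023).

**Guarantees under Concept Drift.** *Local regret* measures gradient norms along a changing sequence of objectives (Hazan et al., 2017). Guan et al. (2024) show that online SGD is optimal for it in terms of $V$. We go below that rate by exploiting recurrence and by letting clients evaluate models other than the served one.

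*Multi-model methods* also exploit recurrence. Eichner et al. (2019) treat convex losses with a known cycle. Ghosh et al. (2020) cluster clients under strong convexity, separation and a warm start. FEDDRIFT (Jothimurugesan et al., 2023) creates and merges models using loss thresholds. Bousquet and Warmuth (2002) showed, for finitely many experts, that revisits can be made cheaper than first visits. We know of no such stationarity guarantee for unlabeled, unseparated non-convex concepts.

**Borrowed Techniques.** Our tree follows the discrimination trees of automata learning (Angluin, 1987; Kearns and Vazirani, 1994). Its depth bound is the linear eluder-dimension argument of Russo and Van Roy (2013). We also use randomly shifted rounding (Impagliazzo et al., 2022), the "improve or localize" principle (Jin et al., 2018), look-ahead iterates for momentum (Ghadimi et al., 2015), and normalized client updates (Wang et al., 2020). The lower bound uses a standard block construction (Besbes et al., 2015).

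## 3. Methodology

Client objectives are $L$-smooth and stochastic gradients have norm at most $G$. The local and global variances are at most $\sigma_\ell^2$ and $\sigma_g^2$. Each $f_r$ is a convex combination of at most $K$ unknown concepts, each with optimality gap at most $F$ at the initial model $w_0$. Appendix A states these assumptions formally. Throughout, $R\ge2$, $\Lambda=\ln(2R)$ and $\kappa=10^{-4}$.

### 3.1. Client-side Training

A training round uses $S$ independently sampled clients, or all $S$ clients under full participation. As in the original analysis, an epoch is one stochastic gradient step of size $\eta_\ell$.

A client may run $E$ steps and report its displacement. Alternatively, it may use any early-stopping rule. If the rule fires after $e_c\in[1,E]$ steps, the client runs $e_c$ further steps and reports their displacement multiplied by $E/e_c$. This prevents the stopping rule from reweighting clients or biasing the gradient noise.

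Let $E_0$ be a lower bound on the number of reported steps, so that $E_0=E$ without early stopping. Put

$$\sigma^2=\frac{\sigma_\ell^2}{SE_0}+\frac{\sigma_g^2}{S},$$

omitting the second term under full participation.

### 3.2. Server-side Optimization with Recall

**FLASH runs.** A run starts from a model $x_1$ with $m^{(0)}=v^{(0)}=d^{(0)}=0$. Given the average report $\Delta^{(i)}$, it applies the FLASH update coordinate-wise:

$$m^{(i)}=\beta_1m^{(i-1)}+(1-\beta_1)\Delta^{(i)},\qquad v^{(i)}=\beta_2v^{(i-1)}+(1-\beta_2)(\Delta^{(i)})^2,$$

$$d^{(i)}=\beta_3d^{(i-1)}+(1-\beta_3)\big((\Delta^{(i)})^2-v^{(i)}\big),\qquad x_{i+1}=x_i+\frac{\eta_g\,m^{(i)}}{\sqrt{v^{(i)}}-d^{(i)}+\tau}.$$

Here $\beta_1,\beta_2\in[0,1)$ and $\tau>0$ are arbitrary, and $\beta_3=v^{(i-1)}/(|(\Delta^{(i)})^2-v^{(i)}|+v^{(i-1)})$, with $0/0$ read as $1$. For a target $\epsilon\in(0,G]$ we set

$$\theta=\kappa\min\Big\{1,\frac{\epsilon^2}{\sigma^2}\Big\},\quad \eta=\frac{(1-\beta_1)\theta}{L},\quad \eta_\ell=\frac{\kappa\epsilon}{4EG}\min\Big\{\frac1L,\frac1G,\frac\tau G\Big\},\quad \eta_g=\frac{\tau\eta}{\eta_\ell E}.\tag{1}$$

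Let $z_i=x_i+\frac{\beta_1\eta_g}{(1-\beta_1)\tau}m^{(i-1)}$. A run of $h$ rounds returns the *edge* $(x_1,z_{h+1})$ and a *candidate* drawn uniformly from $z_1,\dots,z_h$.

**Levels.** Fix a precision parameter $q\in[2,R]$ and let $D=\lceil20K\ln R/\ln q\rceil$. Level $j$ has target $\epsilon_j=2^{-j}G$, step $\eta_j$ given by (1), and

$$s_j=\frac{\epsilon_j}{120},\quad \delta_j=\frac{\kappa\epsilon_j}{\sqrt{qD^3}},\quad n_j=\Big\lceil\frac{32G^2\Lambda}{\delta_j^2}\Big\rceil,\quad h_j=Dn_j,\quad \rho_j=\frac{\eta_jh_j\epsilon_j}2 .$$

The *slope* of a function $f$ on a level-$j$ edge $(x,x')$ is

$$\frac{f(x)-f(x')}{\max\{\|x-x'\|,\rho_j\}}.$$

In every round, one random client draws a fresh validation sample, independently of training. To *measure* a slope or a gradient at level $j$ is to average its sample value over $n_j$ consecutive rounds.

**Trees.** Each level $j\ge1$ has its own tree. A leaf stores a *chain* of consecutive edges starting at $w_0$; an empty chain ends at $w_0$. To *split* a leaf on an edge is to make it an internal node with that edge as its *test*. The real line is then cut into half-open *cells* of width $4D\delta_j$, with a fresh uniformly random offset. Each cell receives a leaf with an empty chain, created on first use.

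**Algorithm 1: FLASH-R**

**Input:** $R,K,L,\sigma,G,q,w_0$ and the FLASH hyperparameters.

Serve $w=w_0$ with level $0$. For each $j\ge1$, start with a one-leaf tree and a running model $y_j=w_0$. Repeat the following *session*, with $j=\text{level}+1$, until round $R$.

1. **Route.** Start at the root of tree $j$. At each internal node, measure the slope of its test and enter the cell containing the result. Stop at a leaf.
2. **Train.** Make two FLASH runs of $h_j$ rounds with target $\epsilon_j$. The first starts at the end of the leaf's chain and the second at $y_j$.
3. **Check.** If the chain is nonempty, pick two of its edges independently and uniformly. Over the same $n_j$ rounds, measure the tests on the route, the picked edges, both new edges, and the gradients at both candidates.
4. The session is *confirmed* if each test's new value lies within $4\delta_j$ of the cell taken in Step 1. In that case:
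   - if a picked edge has measured slope at most $2s_j$, split the leaf on it;
   - otherwise, if the first new edge has measured slope at least $4s_j$, append it to the chain.
5. If the second new edge has measured slope at least $4s_j$, move $y_j$ to its endpoint.
6. **Promote.** If a candidate's measured gradient has norm at most $\epsilon_j$, serve it and set the level to $j$.

**Monitor.** A *stint* is a maximal run of rounds with no intervening promotion or alarm. In every round, compute the validation gradient at $w$. Raise an *alarm* if, for some $n$, the last $n$ of these gradients belong to the current stint and their mean has norm above $2\epsilon_{\text{level}}+G\sqrt{32\Lambda/n}$. An alarm abandons the session and lowers the level by one. No alarm can occur at level $0$.

A check round involves $O(D)$ models when the tree has depth below $D$, which Lemma A.9 guarantees. Check rounds form at most a $1/(2D)$ fraction of all rounds, so the average communication overhead is a constant factor.

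## 4. Analysis of FLASH-R

We first treat FLASH without drift, then give the main theorem and a lower bound. Constants $C$ depend only on $\beta_1$. Appendix A contains the proofs.

**Theorem 4.1 (Convergence of FLASH).** *Let Assumptions A.1 to A.4 hold with $f_r=f$ for all $r$. Run FLASH from $w_0$ with the rates (1) for $\epsilon^2=\min\{G^2,\sigma\sqrt{LF/R}+LF/R\}$. Its iterates satisfy*

$$\mathrm{Err}\le C\Big(\sigma\sqrt{\frac{LF}R}+\frac{LF}R\Big).$$

**Discussion.** With full participation and $E$ epochs, the leading term is $\sigma_\ell\sqrt{LF/(SER)}$. The original bound has a leading heterogeneity term that grows with $E$. Its hypotheses also include convexity, and its proof takes $\beta_1=0$ and $\beta_3$ constant.

Our local learning rate shrinks with $R$, whereas the original is $\Theta(1/(L\sqrt E))$. Proposition A.8 shows that the original statement fails with that choice. The rate in Theorem 4.1 is the familiar one for SGD, and it serves as the baseline for the next result.

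An *$(M,N,\omega)$-description* of the drift is a sequence $\psi_1,\dots,\psi_R$ of convex combinations of the concepts such that:

- it takes at most $M$ distinct values;
- it changes at most $N$ times;
- $\sup_w\|\nabla f_r(w)-\nabla\psi_r(w)\|\le\omega$ for all $r$.

**Theorem 4.2 (Convergence of FLASH-R).** *Let Assumptions A.1 to A.4 hold. For every $(M,N,\omega)$-description, with $\bar F=\min\{F+V,\ DMF\}$, Algorithm 1 satisfies*

$$\mathrm{Err}\le C\left(\sigma\sqrt{\frac{L\bar F}{R}}+\frac{L\bar F\Lambda+qD^5\Lambda^2G^2(N+1)}{R}+qD^3\omega^2\right).$$

**Discussion.** The algorithm is not given $F,V,M,N$ or $\omega$, and $V$ may be infinite. The leading term is never worse than the variation bound, and it stops growing with $V$ once concepts recur. Below, we treat $K,L,F,G,\sigma$ as fixed.

*No drift.* Here $\bar F=F$, and the leading term is that of Theorem 4.1.

*Sudden and recurrent drift.* Let $\omega=0$ and let $M$ be fixed. All three drift patterns tested by Panchal et al. have this form. With $q=2$,

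$$\mathrm{Err}=O\Big(\sqrt{\frac{\log R}R}+\frac{(N+1)\log^7R}R\Big).$$

If $N\le R^{1/2-c}$ for a fixed $c\in(0,1/2]$, take $q=R^{c/2}$. Then $D=\lceil40K/c\rceil$ and $\mathrm{Err}=O(1/\sqrt R)$, with no logarithmic factor. At $N=R^{1/2-c}$, the variation bound gives only $R^{-1/4-c/2}$.

*Incremental drift.* Let $f_r=t_r\phi_1+(1-t_r)\phi_2$ with path length $P=\sum_{r<R}|t_{r+1}-t_r|$. Track $t_r$ on a grid of spacing $a$, moving to the nearest grid point whenever the error exceeds $a$. This gives $M\le1/a+1$, $N\le2P/a$ and $\omega\le2Ga$. Taking $q=2$ and $a\asymp\max\{R^{-1/5},(P/R)^{1/3}\}$ yields

$$\mathrm{Err}=\tilde O\big(R^{-2/5}+(P/R)^{2/3}\big).$$

This is polynomially smaller than $\sqrt{P/R}$ when $P=R^p$ with $1/5<p<1$.

**Theorem 4.3 (Lower Bounding the Cost of Drift).** *There are two convex concepts on $\mathbb R$, satisfying the assumptions with $L=\sigma_\ell=1$, $\sigma_g=0$, $G=2$ and $F=1/8$, such that the following hold for every algorithm that draws at most $Q$ samples per round.*

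- *For $0\le N<R$, some drift with a $(2,N,0)$-description forces $\mathrm{Err}\ge\frac{N+1}{64QR}$.*
- *For $1\le P\le R/\sqrt Q$, some drift of path length at most $P$ forces $\mathrm{Err}\ge\frac1{128}\big(\frac P{QR}\big)^{2/3}$.*

**Discussion.** Fix the problem constants and $Q$. Up to logarithmic factors, the minimax rate is then $N/R$ for $N\ge\sqrt R$, and $(P/R)^{2/3}$ for $P\ge R^{2/5}$. The hard instance only asks the server to track the mean of a label. In these ranges, tracking stationary points of non-convex objectives is therefore as cheap as tracking a scalar mean.

## 5. Conclusion

We extended the convergence guarantee of FLASH from a fixed objective to objectives that move among unlabeled concepts. Each further drift adds only a polylogarithmic amount to the cumulative squared gradient norm. The method stores several models and needs bounds on $K,L,\sigma$ and $G$. Its constants are not optimized, and we have not evaluated it empirically. The best dependence on $K$ and the necessity of the $R^{-2/5}$ term remain open.

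## A. Analysis of FLASH-R

In round $r$, client $c$ has objective $F_{c,r}(w)=\mathbb E[f_c(w;X)]$, where $X$ follows the client's current data distribution. The population objective is $f_r=\mathbb E_c F_{c,r}$. The distributions are fixed in advance, and all samples are fresh.

**Assumption A.1 (Lipschitz Gradient).** Every $F_{c,r}$ is $L$-smooth.

**Assumption A.2 (Bounded Variance).** For all $w,c,r$, we have $\mathbb E\|\nabla f_c(w;X)-\nabla F_{c,r}(w)\|^2\le\sigma_\ell^2$ and $\mathbb E_c\|\nabla F_{c,r}(w)-\nabla f_r(w)\|^2\le\sigma_g^2$.

**Assumption A.3 (Bounded Local Gradients).** The losses are differentiable and $\|\nabla f_c(w;X)\|\le G$.

**Assumption A.4 (Concepts).** Every $f_r$ is a convex combination, or *mixture*, of $L$-smooth, $G$-Lipschitz functions $\phi_1,\dots,\phi_K$ with $\phi_k(w_0)-\inf\phi_k\le F$, where $F>0$.

The first three are Assumptions C.1, C.3 and C.4 of Panchal et al., written in the Euclidean norm. Without drift, the fourth only names the initial gap. Note that every mixture has gap at most $F$ at $w_0$.

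**Lemma A.5 (One Round of Client Training).** *Under (1), the average report at a model $x$ in round $r$ is $-\eta_\ell Eg$, where $\|g\|\le G$ and $\|g-\nabla f_r(x)-\xi\|\le\kappa\epsilon$. Given the past, $\xi$ has mean zero, $\mathbb E\|\xi\|^2\le\sigma^2$ and $\|\xi\|\le4G$.*

*Proof.* Each client contributes to $g$ the average of its reported stochastic gradients. Its iterates stay within $2E\eta_\ell G$ of $x$. Up to an error $2LE\eta_\ell G\le\kappa\epsilon$, its contribution is therefore $\nabla F_{c,r}(x)$ plus its average gradient noise.

The number of reported steps is fixed before they begin. Hence this average noise has mean zero given $c$, second moment at most $\sigma_\ell^2/E_0$, and norm at most $2G$. Let $\xi$ be the client average of this noise plus $\nabla F_{c,r}(x)-\nabla f_r(x)$. Independence across clients gives the claim. Under full participation the latter terms sum to zero. □

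For a sequence $a_1,\dots,a_h$ of vectors, write $|a|^2=\frac1h\sum_i\|a_i\|^2$.

**Lemma A.6 (Progress of a FLASH Run).** *Let $\psi$ be $L$-smooth, with $\sup_w\|\nabla f_r(w)-\nabla\psi(w)\|\le\kappa\epsilon$ throughout a run of $h$ rounds. Put $u_i=\nabla\psi(z_i)$ and $b=3\kappa\epsilon$. Then*

$$\frac{\psi(x_1)-\psi(z_{h+1})}{\eta h}\ge\frac34|u|^2+\frac1h\sum_i\langle u_i,\xi_i\rangle-17b^2-7\theta|\xi|^2,\tag{2}$$

$$\frac{\|x_1-z_{h+1}\|}{\eta h}\le|u|+\Big\|\frac1h\sum_i\xi_i\Big\|+2b+2\theta(|u|+|\xi|).\tag{3}$$

*Proof.* Let $\mu_i=-m^{(i)}/(\eta_\ell E)=\beta_1\mu_{i-1}+(1-\beta_1)g_i$. By convexity, $\|\mu_i\|\le G$ and $|\mu|\le|g|$.

Put $a=\eta_\ell EG\le\kappa\epsilon\min\{1,\tau\}/(4G)$. In each coordinate, $\Delta^2$ and $v$ lie in $[0,a^2]$. Since $\beta_3\in[0,1]$, $d$ lies in $[-a^2,a^2]$. The denominator of FLASH is thus within $2a\le\tau/2$ of $\tau$, and $\tau$ divided by it is within $4a/\tau\le\kappa\epsilon/G$ of $1$. Hence

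$$x_{i+1}=x_i-\eta(\mu_i+\zeta_i),\qquad\|\zeta_i\|\le\kappa\epsilon .$$

Since $z_i=x_i-\frac{\eta\beta_1}{1-\beta_1}\mu_{i-1}$, we get

$$z_{i+1}=z_i-\eta(g_i+\zeta_i),\qquad\|\nabla\psi(x_i)-u_i\|\le\theta\|\mu_{i-1}\|.$$

Write $g_i+\zeta_i=u_i+\xi_i+\nu_i$. Both $\nu_i$ and $\nu_i-\zeta_i$ have norm at most $b+\theta\|\mu_{i-1}\|$. With $W=|u|+|\xi|+b$, this gives $|g|\le W+\theta|g|$. Therefore

$$|g|\le2W,\qquad|g+\zeta|\le2W,\qquad|\nu|\le2b+2\theta(|u|+|\xi|),$$

which proves (3). By smoothness and $L\eta\le\theta$, the left side of (2) is at least

$$|u|^2+\frac1h\sum_i\langle u_i,\xi_i\rangle-|u||\nu|-2\theta W^2 .$$

To obtain (2), use $\theta\le1/64$ together with

$$|u||\nu|\le\big(2\theta+\tfrac18\big)|u|^2+16b^2+16\theta^2|\xi|^2,\qquad W^2\le3\big(|u|^2+|\xi|^2+b^2\big).\qquad\square$$

**Proof of Theorem 4.1.** If $\epsilon=G$, the claim follows from $\|\nabla f\|\le G$. Otherwise take expectations in (2) with $\psi=f$ and $h=R$. Each $u_i$ is determined before $\xi_i$ is drawn, and $\theta\sigma^2\le\kappa\epsilon^2$. Hence

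$$\mathbb E|u|^2\le C\big(F/(\eta R)+\epsilon^2\big)\le C\epsilon^2.$$

The gradients at the actual iterates satisfy $|\nabla f(x)|\le|u|+2\theta W$, which gives the result. □

**Lemma A.7 (Small Gradient or Steep Edge).** *In the setting of Lemma A.6, call a level-$j$ run productive if its candidate $z$ has $\|\nabla\psi(z)\|\le\epsilon_j/2$, or if $\psi$ has slope at least $5s_j$ on its edge. Given the past, a run is productive with probability at least $1/2$.*

*Proof.* Drop the index $j$, and note that $h\ge G^2/(\kappa\epsilon)^2$. Consider the events

$$|\xi|\le3\sigma,\qquad\Big\|\frac1h\sum_i\xi_i\Big\|\le12\kappa\epsilon,\qquad\frac1h\sum_i\langle u_i,\xi_i\rangle\ge-\frac{|u|^2}4-96\kappa^2\epsilon^2 .$$

By Markov's inequality, each of the first two fails with probability at most $1/9$. By Hoeffding's lemma,

$$\mathbb E\exp\Big(-\lambda\sum_i\langle u_i,\xi_i\rangle-8\lambda^2G^2\sum_i\|u_i\|^2\Big)\le1 .$$

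Taking $\lambda=1/(32G^2)$ shows that the third fails with probability at most $e^{-3}$. So all three hold with probability above $2/3$. Assume they do.

If $|u|\le\epsilon/4$, the candidate has gradient norm at most $\epsilon/2$ with probability at least $3/4$.

If $|u|>\epsilon/4$, substitute $\theta\sigma\le\kappa\epsilon$ and $\theta\sigma^2\le\kappa\epsilon^2$ into (2) and (3). The decrease in $\psi$ is at least

$$\eta h\big(|u|^2/2-64\kappa\epsilon^2\big)\ge\eta h|u|^2/3.$$

Both the edge's length and $\rho$ are at most $2\eta h|u|$. The slope is therefore at least $|u|/6>5s$. □

**Proposition A.8 (Constant Local Learning Rates).** *Theorem 4.2 of Panchal et al. (2023) does not hold with its stated learning rates.*

*Proof.* Take two noiseless convex clients on $\mathbb R$ with

$$F_1'(w)=\mathrm{clip}_{[-2,2]}(w),\qquad F_2'(w)=\mathrm{clip}_{[-0.95,\,0.95]}(w-10).$$

Let $w_0=1$, $E=2$ and $\eta_\ell=0.1$, and take the early-stopping threshold small enough that both epochs run. The hypotheses hold with $L=1$, $G=2$ and dissimilarity constant $B=1$.

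The displacements are $-0.19$ and $+0.19$, so $\Delta=0$ and the model never moves. Its gradient remains $0.025$, while the asserted bound tends to zero. □

**The accuracy event.** Pinelis (1994, Theorem 3.5) shows that a Hilbert-space martingale starting at zero, with $n$ increments of norm at most $c$, has norm at least $t$ with probability at most $2\exp(-t^2/(2nc^2))$.

Sample slopes and sample gradients are bounded by $G$. An average over $n$ rounds is therefore within $G\sqrt{32\Lambda/n}$ of its value for the time-averaged objective, except with probability $2(2R)^{-4}$.

Let $\mathcal E$ be the event that this holds for every monitor window and every completed measurement. Here we regard a check as measuring *all* edges of the chain on its samples. Each starting round determines at most $2R+4$ such averages, so $\Pr(\mathcal E^c)\le1/R$. On $\mathcal E$, level-$j$ measurements have error at most $\delta_j$.

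All quantities in one check refer to the same time-averaged objective. That objective is a mixture, however many drifts occur during the check.

In Lemmas A.9 and A.10 we fix a level and drop its index.

**Lemma A.9 (Bounding the Depth).** *On $\mathcal E$, every leaf has depth less than $D$. Hence a session lasts at most $3h$ rounds.*

*Proof.* Suppose a path from the root has $D$ internal nodes. Then $D\le R$ and $n\le R$, and the latter implies $qG^2/s^2\le14400R$. Let $a_i\in[-G,G]^K$ list the slopes of the concepts on the $i$-th test.

That test was appended to the chain of node $i$ by a confirmed session, whose check had mixture weights $\pi$. The node was split by a confirmed session with weights $\pi'$. Put $p_i=\pi-\pi'$. Then $\|p_i\|\le2$ and

$$\langle a_i,p_i\rangle\ge(4s-\delta)-(2s+\delta)\ge s .$$

For $k<i$, both $\langle a_k,\pi\rangle$ and $\langle a_k,\pi'\rangle$ lie within $5\delta$ of one cell. As $D\ge20$,

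$$|\langle a_k,p_i\rangle|\le(4D+10)\delta\le5D\delta .$$

Let $A_i=\frac{s^2}{8q}I+\sum_{k<i}a_ka_k^\top$. Then

$$p_i^\top A_ip_i\le\frac{s^2}{2q}+25D^3\delta^2\le\frac{s^2}q.$$

Cauchy–Schwarz gives $a_i^\top A_i^{-1}a_i\ge q$, so $\det A_{i+1}\ge q\det A_i$. Bounding the last determinant through its trace,

$$q^D\le\Big(1+\frac{8qDG^2}{s^2}\Big)^K\le(2^{17}R^2)^K\le R^{19K}.$$

This contradicts $q^D\ge R^{20K}$. □

Call a node *reachable* by a mixture $\psi$ if, at every ancestor, the slope of $\psi$ on the test lies within $2\delta$ of the cell leading to that node.

**Lemma A.10 (Bounding the Work per Objective).** *Fix a mixture $\psi$ and let $T=\lceil F/(s\rho)\rceil$. The number $Z$ of appends and splits at nodes reachable by $\psi$ satisfies $\mathbb E[Z\mathbf 1_{\mathcal E}]\le3D(2T+1)$.*

*Proof.* At a split, the offset is drawn after the test is chosen. An interval of length $4\delta$ meets two cells with probability $1/D$, and otherwise meets one. The expected number of reachable nodes at depth $i<D$ is therefore at most $(1+1/D)^i\le3$. By Lemma A.9, no other depths occur on $\mathcal E$.

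Fix a node and condition on the history up to its creation, which determines whether it is reachable. Count only appends made before any measurement is inaccurate.

Suppose the chain has $k\ge T$ edges. Every mixture has slope at most $s$ on one of them. Otherwise, by telescoping, it would decrease from $w_0$ by more than $ks\rho\ge F$. In an accurate check, that edge has measured slope at most $2s$.

The two picks are independent of the validation samples, so we may regard them as drawn after the check. For the chain to grow, the first confirmed session at length $k$ must miss that edge twice. This has conditional probability at most $(1-1/k)^2$.

The probability of reaching length $k+1$ is thus at most $\prod_{i=T}^k(1-1/i)^2=(T-1)^2/k^2$. The expected number of appends is at most

$$T+\sum_{k\ge T}\frac{(T-1)^2}{k^2}\le2T.$$

The node is split at most once. Summing over reachable nodes proves the lemma. □

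From now on, fix an $(M,N,\omega)$-description. We may assume $M\le N+1$.

**Lemma A.11 (Bounding the Number of Sessions).** *If $\omega\le\delta_j$, the number $Y_j$ of level-$j$ sessions satisfies*

$$\mathbb E[Y_j\mathbf 1_{\mathcal E}]\le C\Big(D(N+1)+\frac{\bar F}{s_j\rho_j}\Big).$$

*Proof.* **Alarms.** Work on $\mathcal E$, and consider an alarm at a level $i\in[1,j]$. The served model was promoted at some level $i'\ge i$. Suppose $\psi_r$ was constant from the start of that check until the alarm. Then every true gradient at the model in this period had norm at most

$$\epsilon_{i'}+\delta_{i'}+2\omega\le2\epsilon_i,$$

so no alarm could occur. The period therefore contains a change of $\psi_r$.

Periods belonging to different alarms at level $i$ are disjoint, since returning to level $i$ requires a new session. Thus there are at most $N$ alarms at level $i$. It follows that at most $N+1$ level-$j$ sessions end in promotion. Likewise, at most $N+1$ are cut short by an alarm or by the horizon.

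**Calm sessions.** Call a session *calm* if it finishes routing, is scheduled to end by round $R$, and $\psi_r$ equals one function $\psi$ from its start to its scheduled end. Any other session is cut short or contains a change. On $\mathcal E$ there are at most $2N+1$ of those.

Calmness is determined before training starts. For the analysis, complete any abandoned run using fresh samples. Since $\omega\le\kappa\epsilon_j$, Lemma A.7 applies. The expected number of calm sessions is thus at most twice the expected number of calm sessions with a productive first run. The same holds for the second run. The event $\mathcal E^c$ contributes at most $1$ to either expectation.

On $\mathcal E$, every measurement in a calm session is within $2\delta_j$ of its value for $\psi$. A completed calm session therefore visits a leaf reachable by $\psi$ and is confirmed. If it does not promote, each of its productive runs has measured slope at least $5s_j-2\delta_j\ge4s_j$.

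**First run.** A completed, non-promoting calm session with a productive first run causes an append or a split. By Lemma A.10 and a sum over the $M$ values of $\psi$, these number at most $3DM(2T+1)$ in expectation on $\mathcal E$. This proves the bound with $DMF$ in place of $\bar F$.

**Second run.** Such a session with a productive second run moves $y_j$. Let $y^0=w_0,y^1,\dots,y^k$ be all its successive values. On $\mathcal E$, each move lowers the time-averaged objective of its check by at least $3s_j\rho_j$. So there are rounds $r_1<\dots<r_k$, one in each check, with

$$3ks_j\rho_j\le\sum_{i=1}^k\big(f_{r_i}(y^{i-1})-f_{r_i}(y^i)\big)\le f_{r_1}(y^0)-f_{r_k}(y^k)+V\le F+2V .$$

This proves the bound with $F+V$ in place of $\bar F$. □

**Lemma A.12 (Error of the Served Model).** *Let $j_r$ be the level in round $r$. On $\mathcal E$,*

$$\sum_r\|\nabla f_r(w^{(r)})\|^2\le C\Big(\sum_r\epsilon_{j_r}^2+R\omega^2+(N+1)G^2\Lambda\Big).$$

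*Proof.* Cut the rounds into maximal pieces on which both the stint and $\psi_r$ are constant. Consider a piece with $n+1$ rounds, level $j$ and served model $w$. If $n\ge1$, its first $n$ rounds raised no alarm. Throughout the piece we then have

$$\|\nabla f_r(w)\|\le2\epsilon_j+2\omega+2G\sqrt{32\Lambda/n}.$$

Bounding the last round by $G^2$, the piece contributes at most $12n(\epsilon_j^2+\omega^2)+385G^2\Lambda$. This also covers $n=0$.

Let $\Pi$ be the number of promotions. There are at most $\Pi$ alarms, and hence at most $N+1+2\Pi$ pieces. A promotion to level $j$ follows its own check of $n_j$ rounds at level $j-1$, and $n_j\epsilon_{j-1}^2\ge G^2\Lambda$. So $\Pi G^2\Lambda\le\sum_r\epsilon_{j_r}^2$. □

**Proof of Theorem 4.2.** Put

$$\epsilon_*^2=\max\Big\{\sigma\sqrt{\frac{L\bar F}R},\ \frac{qD^3\omega^2}{\kappa^2},\ \frac{G^2}R\Big\},\qquad\mathcal J=\{j\ge1:\epsilon_j\ge\epsilon_*\}.$$

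Then $|\mathcal J|\le\Lambda$, and $\omega\le\delta_j$ for all $j\in\mathcal J$.

During a level-$j$ session, $\epsilon_{j_r}^2=4\epsilon_j^2$. Sessions with $j\notin\mathcal J$ therefore contribute at most $4R\epsilon_*^2$ to $\sum_r\epsilon_{j_r}^2$. By Lemma A.9, a level $j\in\mathcal J$ contributes at most $12h_j\epsilon_j^2Y_j$ on $\mathcal E$.

The definitions give

$$h_j\epsilon_j^2\le CqD^4G^2\Lambda,\qquad\frac{h_j\epsilon_j^2}{s_j\rho_j}=\frac{240}{\eta_j}\le CL\Big(1+\frac{\sigma^2}{\epsilon_j^2}\Big).$$

Apply Lemma A.11 and sum over $\mathcal J$, using $\sum_{j\in\mathcal J}\epsilon_j^{-2}\le2\epsilon_*^{-2}$:

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_r\epsilon_{j_r}^2\Big]\le C\Big(R\epsilon_*^2+\frac{L\bar F\sigma^2}{\epsilon_*^2}+L\bar F\Lambda+qD^5\Lambda^2G^2(N+1)\Big).$$

The second term in the parentheses is at most $\sigma\sqrt{L\bar FR}$. Now apply Lemma A.12, add at most $G^2$ for the event $\mathcal E^c$, and divide by $R$. □

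**Proof of Theorem 4.3.** All clients are identical. A sample is a label $X\in\{\pm1\}$, and the loss has derivative $\mathrm{clip}_{[-1,1]}(w)-X$. The two concepts have $\mathbb EX=\pm1/2$, which gives the stated constants. The mixture with weight $t$ has $\mathbb EX=t-1/2$.

Cut the rounds into at most $N+1$ blocks of length at most $h=\lceil R/(N+1)\rceil\le2R/(N+1)$. Put $a=1/(4\sqrt{Qh})$. On each block, set $\mathbb EX=\pm a$ with an independent uniform sign.

The two label distributions have Kullback–Leibler divergence $a\ln\frac{1+a}{1-a}\le3a^2$, and a block supplies at most $Qh$ labels. Condition on the current block's sign. By Pinsker's inequality, the two resulting laws of $w^{(r)}$ are within total variation distance $\sqrt{3/32}<1/2$.

Since $(z-a)^2+(z+a)^2\ge2a^2$ for every $z$, averaging over the signs gives

$$\mathbb E f_r'(w^{(r)})^2\ge\frac{a^2}2\ge\frac{N+1}{64QR}$$

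in every round. Some fixed choice of signs therefore satisfies the first claim.

For the second claim, take $N+1=\lfloor(P^2QR)^{1/3}\rfloor\in[1,R]$. The path length is at most

$$2aN\le\tfrac12\sqrt{(N+1)^3/(QR)}\le P.$$

Substituting $N+1\ge\frac12(P^2QR)^{1/3}$ into the first claim completes the proof. □
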